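\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\Hess}{\mathbf{H}}
\newcommand{\la}{\lambda}
\newcommand{\ANM}{\texttt{ANM}}

\title{A Short Proof of Global Convergence for Newton Methods on Generalized Self-concordant Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the global convergence theorem of Marteau-Ferey, Bach and Rudi for approximate Newton methods with decreasing regularization. The algorithm, its parameters and the assumptions are unchanged, and the resulting constants are slightly better. The original argument follows the Newton decrement, which it must then convert into distances and into function values. We follow instead the optimality gap divided by the regularization parameter, for which both conversions are immediate. The proof reduces to one completed square, valid for any differentiable convex function, and one estimate for a single Newton step. Both are proved from the definitions.
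\end{abstract}

\section{Introduction}

Logistic and softmax regression, with explicit features or with kernels, lead to problems of the form
\[
\min_{x\in\hh}\ f_\la(x)=f(x)+\frac{\la}{2}\|x\|^2,
\]
where $\hh$ is a Hilbert space, $f$ is \emph{generalized self-concordant} with constant $R$, and $\la>0$ may be very small. Marteau-Ferey, Bach and Rudi~\cite{MBR} solve such problems by taking two approximate Newton steps on $f_\mu$ for each term of a decreasing sequence of parameters $\mu$. Their main theorem \cite[Thm.~1]{MBR} states that $O((1+R\|x_\la^\star\|)\log(\mu_0/\la))$ stages lead from the initial parameter $\mu_0$ to $\la$, where $x_\la^\star$ minimizes $f_\la$. From then on, convergence is linear with a universal rate.

Their proof keeps the Newton decrement of order $\sqrt{\mu}/R$. However, the theorem does not mention the decrement: the number of stages depends on the norms of the iterates, and the conclusion concerns function values. Passing from the decrement to these quantities takes a localization lemma, as well as self-concordant bounds on gradients and on function values.

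We avoid these steps by working throughout with the \emph{rescaled gap}
\begin{equation}\label{eq:gap}
E_\mu(x):=\frac{2}{\mu}\big(f_\mu(x)-f_\mu(x_\mu^\star)\big).
\end{equation}
It is the quantity to be bounded in the end, and it dominates $\|x-x_\mu^\star\|^2$. Moreover, its dependence on $\mu$ can be controlled with no Hessian at all.

\paragraph{Contributions.}
\begin{itemize}
\item[$(a)$] We prove \cite[Thm.~1]{MBR} in full from two elementary lemmas. Self-concordance enters only once, to compare Hessians at nearby points.
\item[$(b)$] The scheme displayed in \cite{MBR} starts its last phase from the next-to-last iterate, whereas the analysis in \cite[App.~C.2]{MBR} treats the last one. A single inequality here covers both choices.
\item[$(c)$] The same argument shows that one approximate Newton step per stage is enough.
\end{itemize}
We do not revisit the statistical results of \cite[Sec.~4]{MBR}, nor the alternative schedules of \cite[App.~C.2]{MBR}.

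\subsection{Comparison to related work}

\paragraph{The original proof.}
The only earlier proof of the theorem that we know is in \cite[Apps.~A--C]{MBR}. It imports its basic inequalities and its localization lemma from \cite{MOBR}. We keep its outline, namely a loop invariant followed by a count of the stages, and replace the ingredients as follows.
\begin{center}\small
\begin{tabular}{p{2.9cm}p{6.2cm}p{4.2cm}}
\toprule
Task & In \cite{MBR} & Here\\
\midrule
Distance to $x_\mu^\star$ & Gradient bounds, localization lemma, bounds on the iterates (A.1, C.1) & A completed square\\
Change of $\mu$ & Inclusion of Dikin ellipsoids (C.1) & The same square\\
Newton steps & Decomposition of the decrement, three regimes, two propositions (B.1--B.3) & Lemma~\ref{lm:newton}\\
Final accuracy & Function value bounds, localization lemma, equivalence with the decrement (A.1) & Definition of $E_\la$\\
\bottomrule
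\end{tabular}
\end{center}
Part of the length of those appendices comes from results that the theorem does not need, such as quadratic convergence and steps with absolute errors. The conversions in the first and last rows remain when these are trimmed away. It is the change of invariant that removes them.

\paragraph{Gaps along a regularization path.}
Allen-Zhu and Hazan~\cite{AH} track the optimality gap under decreasing regularization, using an inner solver that divides the gap by four from \emph{any} starting point. Their bound on the cost of changing $\mu$ is linear in the change, which is too weak to keep the present schedule inside the region where Newton steps contract. The corresponding term in Lemma~\ref{lm:convex} is quadratic. The inequality behind that lemma is Fenchel weak duality, and reusing a dual point at a nearby parameter is a known technique for approximating regularization paths; see Ndiaye et al.~\cite{Ndiaye} and the references there. The monotonicity of $\|x_\mu^\star\|$ is folklore (see, e.g., \cite[Cor.~1]{ZL}).

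\paragraph{Newton methods with stable Hessians.}
The Hessian comparison we use goes back to Bach~\cite{Bach}. Expressing the gradient through an averaged Hessian is the textbook approach to local convergence \cite{Nesterov}, and its use for inexact steps is classical \cite{DES}. Karimireddy, Stich and Jaggi~\cite{KSJ} derive a contraction of function values from Hessian stability, for damped and trust-region steps. Global guarantees are also known for other damped steps \cite{STD}, for gradient regularization \cite{Doikov}, and for exact Newton steps along the regularization path \cite{ZL}. These results concern other algorithms, and we do not rely on them.

\section{Background: generalized self-concordance and approximate Newton steps}

Let $\hh$ be a real Hilbert space. For a positive operator $\mathbf{A}$, we write $\|x\|_{\mathbf A}=\|\mathbf A^{1/2}x\|$.

\begin{definition}[generalized self-concordant (GSC) function]
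A convex, three times differentiable function $f:\hh\to\mathbb{R}$ is GSC with constant $R>0$ if
\begin{equation}\label{eq:gsc}
\forall x,h,u\in\hh,\qquad \nabla^{(3)}f(x)[h,u,u]\le R\,\|h\|\ \nabla^2f(x)[u,u].
\end{equation}
\end{definition}

The definition in \cite{MBR} has $\sup_{g\in\mathcal G}|g\cdot h|$ in place of $R\|h\|$, for a bounded set $\mathcal G$, and sets $R=\sup_{g\in\mathcal G}\|g\|$. It implies \eqref{eq:gsc} by the Cauchy--Schwarz inequality. For $\mu>0$, the function $f_\mu=f+\frac\mu2\|\cdot\|^2$ has Hessian $\Hess_\mu(x)\succeq\mu\mathbf I$ and a unique minimizer $x_\mu^\star$.

\begin{definition}[approximate Newton step]
Let $\Delta=\Hess_\mu(x)^{-1}\nabla f_\mu(x)$. A $\rho$-approximate Newton step on $f_\mu$ moves from $x$ to any point $x^+=x-\widetilde\Delta$ such that
\[
\|\widetilde\Delta-\Delta\|_{\Hess_\mu(x)}\le\rho\,\|\Delta\|_{\Hess_\mu(x)}.
\]
We write $\ANM_\rho(f_\mu,x,t)$ for the outcome of any $t$ successive such steps from $x$.
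\end{definition}

\section{Global convergence through the rescaled gap}

We first describe how the gap \eqref{eq:gap} reacts to a change of $\mu$ and to a Newton step, and then combine the two. Lengths are measured against
\[
r:=\frac1{7R}.
\]

\paragraph{Preliminary results: consequences of convexity.}
The first lemma, proved in Appendix~\ref{app:convex}, does not involve self-concordance.

\begin{lemma}\label{lm:convex}
Let $f$ be convex and differentiable, $\mu>0$ and $x\in\hh$. Then:
\begin{itemize}
\item[(i)] $E_\mu(0)\le\|\nabla f(0)\|^2/\mu^2$;
\item[(ii)] $\|x-x_\mu^\star\|^2\le E_\mu(x)$;
\item[(iii)] $E_{\mu/s}(x)\le 3E_\mu(x)+\frac32(s-1)^2\|x_\mu^\star\|^2$ for $0<s\le3$;
\item[(iv)] $\|x_\mu^\star\|\le\|x_\la^\star\|$ for $0<\la\le\mu$.
\end{itemize}
\end{lemma}

\paragraph{Contraction of the gap.}
The second lemma, proved in Appendix~\ref{app:newton}, is all that we need about the Newton method.

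\begin{lemma}\label{lm:newton}
Let $f$ be GSC with constant $R$, let $\mu>0$ and $\rho\le1/7$. If $E_\mu(x)\le4r^2$, then every $\rho$-approximate Newton step on $f_\mu$ from $x$ satisfies $E_\mu(x^+)\le\frac14E_\mu(x)$.
\end{lemma}

\paragraph{The scheme and its convergence.}
We now recall the algorithm. The index $K$ is defined as in \cite[App.~C.2]{MBR}.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Globalization scheme of Marteau-Ferey, Bach and Rudi}

\medskip
\textit{Phase I.} From $x_0=0$ and $\mu_0=7R\|\nabla f(0)\|$, compute for $k=0,1,\dots$
\[
x_{k+1}=\ANM_\rho(f_{\mu_k},x_k,t),\qquad
q_{k+1}=\frac{1/3+7R\|x_{k+1}\|}{1+7R\|x_{k+1}\|},\qquad
\mu_{k+1}=q_{k+1}\mu_k,
\]
up to the first index $k=K$ for which $\mu_{K+1}<\la$.

\medskip
\textit{Phase II.} Output $\widehat x=\ANM_\rho(f_\la,x_{\rm last},T)$, where $x_{\rm last}$ is $x_K$ or $x_{K+1}$.
\end{minipage}}
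\end{center}

The loop invariant is $E_{\mu_k}(x_k)\le r^2$. The Newton steps bring the gap below $r^2/9$, and the update of $\mu$ raises it to at most $3\cdot\frac19r^2+\frac23r^2=r^2$. This leads to the following result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $f$ be GSC with constant $R$, let $\epsilon>0$ and $0<\la\le\mu_0$. Run the scheme with $\rho\le1/7$, $t=2$ and $T=\lceil\log_2\sqrt{1\vee(\la\epsilon^{-1}/R^2)}\,\rceil$. Then, for either choice of $x_{\rm last}$,
\[
f_\la(\widehat x)-f_\la(x_\la^\star)\le\frac{2}{49}\,\epsilon,
\qquad
K\le\Big\lfloor\Big(2+\frac{21}{2}R\|x_\la^\star\|\Big)\log\frac{7R\|\nabla f(0)\|}{\la}\Big\rfloor .
\]
\end{theorem}

This implies \cite[Thm.~1]{MBR}, where the accuracy is $\epsilon$ and the factor before the logarithm is $3+11R\|x_\la^\star\|$. The following complements are proved in Appendix~\ref{app:remarks}.

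\begin{remark}[large $\la$]\label{rk:large}
The condition $\la\le\mu_0$ is implicit in \cite{MBR}, since the bound on $K$ is negative otherwise. If $0<\mu_0<\la$, then $K=0$ and the accuracy bound still holds. If $\mu_0=0$, then $x_0$ is already optimal.
\end{remark}

\begin{remark}[Newton decrement]\label{rk:decrement}
The kernel application in \cite[App.~D]{MBR} measures the accuracy of the output by $\|\nabla f_\la(\widehat x)\|_{\Hess_\la^{-1}(\widehat x)}\le\sqrt\epsilon$. This bound holds here as well.
\end{remark}

\begin{remark}[one step per stage]\label{rk:one}
Theorem~\ref{thm:main} remains true with $t=1$.
\end{remark}

\newpage
\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:proofs} contains the whole proof of Theorem~\ref{thm:main} and uses no result from the references. Appendix~\ref{app:remarks} proves the three remarks, which the theorem does not need.

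\section{Proof of the main results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lm:convex}}\label{app:convex}

Fix $y\in\hh$ and let $D_y(x)=f(x)-f(y)-\nabla f(y)\cdot(x-y)$, which is nonnegative by convexity. Completing the square shows that $\frac2\mu f_\mu(x)$ and the right-hand side of \eqref{eq:square} below differ by a constant independent of $x$. Thus $E_\mu(x)$ equals that right-hand side minus its minimum over $x$. As this minimum is nonnegative,
\begin{equation}\label{eq:square}
E_\mu(x)\le\frac2\mu D_y(x)+\Big\|x+\frac{\nabla f(y)}{\mu}\Big\|^2 .
\end{equation}
Taking $x=y=0$ gives (i).

Now take $y=x_\mu^\star$, so that $\nabla f(y)=-\mu y$. The right-hand side vanishes at $x=y$, so \eqref{eq:square} is an equality:
\[
E_\mu(x)=\frac2\mu D_y(x)+\|x-y\|^2 .
\]
This gives (ii). Keep this $y$ and apply \eqref{eq:square} with $\mu/s$ in place of $\mu$. Since $s\le3$ and $\|a+b\|^2\le3\|a\|^2+\frac32\|b\|^2$,
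\[
E_{\mu/s}(x)\le\frac{2s}{\mu}D_y(x)+\|x-sy\|^2
\le3\Big(\frac2\mu D_y(x)+\|x-y\|^2\Big)+\frac32(s-1)^2\|y\|^2,
\]
which is (iii). Finally, adding $f_\mu(x_\mu^\star)\le f_\mu(x_\la^\star)$ and $f_\la(x_\la^\star)\le f_\la(x_\mu^\star)$ gives $(\mu-\la)(\|x_\mu^\star\|^2-\|x_\la^\star\|^2)\le0$, hence (iv). \qed

\subsection{Proof of Lemma~\ref{lm:newton}}\label{app:newton}

Write $\Hess=\Hess_\mu(x)$, $d=x-x_\mu^\star$ and $d^+=x^+-x_\mu^\star$. By Lemma~\ref{lm:convex}(ii), $\|d\|\le2r$. We use the numerical bounds $e^{2Rr}=e^{2/7}<\frac43$ and $e^{3Rr}=e^{3/7}<\frac53$.

\paragraph{1. Comparing Hessians.}
For $u\neq0$, inequality \eqref{eq:gsc} applied to $\pm h$ shows that the derivative of $\tau\mapsto\log\|u\|^2_{\Hess_\mu(x+\tau h)}$ is at most $R\|h\|$ in absolute value. Therefore
\begin{equation}\label{eq:hess}
\forall h\in\hh,\qquad e^{-R\|h\|}\,\Hess\preceq\Hess_\mu(x+h)\preceq e^{R\|h\|}\,\Hess .
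\end{equation}

\paragraph{2. The step divides the error by three.}
We have $\nabla f_\mu(x)=\overline\Hess d$, where $\overline\Hess=\int_0^1\Hess_\mu(x-\tau d)\,\mathrm d\tau$. By \eqref{eq:hess} and the convexity of the exponential, the integrand lies between $(1-\tau/3)\Hess$ and $(1+\tau/3)\Hess$. Hence $\|\Hess^{-1/2}\overline\Hess\Hess^{-1/2}-\mathbf I\|\le\frac16$. The exact step $\Delta=\Hess^{-1}\overline\Hess d$ thus satisfies $\|\Delta-d\|_\Hess\le\frac16\|d\|_\Hess$, and
\[
\|d^+\|_\Hess\le\|d-\Delta\|_\Hess+\frac17\|\Delta\|_\Hess
\le\Big(\frac16+\frac17\cdot\frac76\Big)\|d\|_\Hess=\frac13\|d\|_\Hess .
\]

\paragraph{3. The step divides the gap by four.}
By Taylor's formula at $x_\mu^\star$, for every $z$ there is a point $\xi$ of the segment $[x_\mu^\star,z]$ such that
\[
\mu E_\mu(z)=\|z-x_\mu^\star\|^2_{\Hess_\mu(\xi)}.
\]
For $z=x$ we have $\|\xi-x\|\le2r$, so \eqref{eq:hess} gives $\|d\|_\Hess^2\le\frac43\mu E_\mu(x)$. By step 2,
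\[
\mu\|d^+\|^2\le\|d^+\|_\Hess^2\le\frac4{27}\,\mu E_\mu(x)\le\mu r^2 .
\]
For $z=x^+$ we then have $\|\xi-x\|\le\|d^+\|+\|d\|\le3r$, so \eqref{eq:hess} gives
\[
E_\mu(x^+)\le\frac5{3\mu}\|d^+\|_\Hess^2\le\frac{20}{81}E_\mu(x)\le\frac14E_\mu(x),
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In terms of $r$, the parameters are $\mu_0=\|\nabla f(0)\|/r$ and $q_k=(r/3+\|x_k\|)/(r+\|x_k\|)$.

\paragraph{1. The invariant.}
We show by induction that $E_{\mu_k}(x_k)\le r^2$. For $k=0$, this is Lemma~\ref{lm:convex}(i). If it holds at $k$, two applications of Lemma~\ref{lm:newton} divide the gap by $16$. In particular,
\begin{equation}\label{eq:after}
E_{\mu_k}(x_{k+1})\le r^2/9,\qquad\text{and so}\qquad\|x_{k+1}-x_{\mu_k}^\star\|\le r/3
\end{equation}
by Lemma~\ref{lm:convex}(ii). Let $\mu\in[\mu_{k+1},\mu_k]$ and $s=\mu_k/\mu$. Then
\[
0\le s-1\le\frac1{q_{k+1}}-1=\frac{2r/3}{r/3+\|x_{k+1}\|}.
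\]
The last denominator is at least $r/3$, and it is at least $\|x_{\mu_k}^\star\|$ by \eqref{eq:after}. Hence $s\le3$ and $(s-1)\|x_{\mu_k}^\star\|\le2r/3$. Lemma~\ref{lm:convex}(iii) now gives $E_\mu\le3E_{\mu_k}+\frac23r^2$ on $\hh$, so
\begin{equation}\label{eq:invariant}
\forall\mu\in[\mu_{k+1},\mu_k],\qquad E_\mu(x_{k+1})\le r^2\quad\text{and}\quad E_\mu(x_k)\le4r^2 .
\end{equation}
The case $\mu=\mu_{k+1}$ completes the induction.

\paragraph{2. Length of Phase I.}
As long as $\mu_k\ge\la$, \eqref{eq:after} and Lemma~\ref{lm:convex}(iv) give $\|x_{k+1}\|\le r/3+\|x_\la^\star\|$, whence
\[
\frac1{1-q_{k+1}}=\frac{r+\|x_{k+1}\|}{2r/3}\le 2+\frac{21}2R\|x_\la^\star\|=:C .
\]
Thus $q_{k+1}\le1-1/C\le e^{-1/C}$, and every $k$ with $\mu_k\ge\la$ satisfies $\la\le e^{-k/C}\mu_0$. It follows that $K$ is finite and $K\le\lfloor C\log(\mu_0/\la)\rfloor$.

\paragraph{3. Accuracy of Phase II.}
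Since $\la\in[\mu_{K+1},\mu_K]$, \eqref{eq:invariant} gives $E_\la(x_{\rm last})\le4r^2$ for both choices of $x_{\rm last}$. Applying Lemma~\ref{lm:newton} $T$ times and using $4^T\ge\la/(\epsilon R^2)$, we obtain
\[
f_\la(\widehat x)-f_\la(x_\la^\star)=\frac\la2E_\la(\widehat x)\le\frac{2\la r^2}{4^T}\le\frac2{49}\,\epsilon ,
\]
which ends the proof. \qed

\section{Proof of the remarks}\label{app:remarks}

\paragraph{Remark~\ref{rk:large}.}
Let $0<\mu_0<\la$. Then $\mu_1<\la$, so $K=0$. As before, $E_{\mu_0}\le r^2$ at both $x_0=0$ and $x_1$, and Lemma~\ref{lm:convex}(ii) at $x=0$ gives $\|x_{\mu_0}^\star\|\le r$. Lemma~\ref{lm:convex}(iii) with $s=\mu_0/\la<1$, together with \eqref{eq:after}, gives $E_\la(x_1)\le\frac13r^2+\frac32r^2\le4r^2$. Moreover, $E_\la(x_0)\le r^2$ by Lemma~\ref{lm:convex}(i). The computation in step~3 of Appendix~\ref{app:main} therefore applies. \qed

\paragraph{Remark~\ref{rk:decrement}.}
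Since $E_\la(\widehat x)\le4r^2$, the estimates of Appendix~\ref{app:newton} hold at $x=\widehat x$ with $\mu=\la$. The squared decrement is
\[
\|\Delta\|_\Hess^2\le\frac{49}{36}\|d\|_\Hess^2\le\frac{49}{27}\,\la E_\la(\widehat x)\le\frac4{27}\,\epsilon ,
\]
where the last inequality is the accuracy bound of Theorem~\ref{thm:main}. \qed

\paragraph{Remark~\ref{rk:one}.}
The value of $t$ was used only to obtain \eqref{eq:after}. It therefore suffices to show that one step divides the gap by $9$ when $E_\mu(x)\le r^2$. We repeat Appendix~\ref{app:newton} with $\|d\|\le r$ and $e^{1/7}<\frac76$. In step~2, the integrand now lies between $(1-\tau/6)\Hess$ and $(1+\tau/6)\Hess$, so
\[
\|d^+\|_\Hess\le\Big(\frac1{12}+\frac17\cdot\frac{13}{12}\Big)\|d\|_\Hess\le\frac14\|d\|_\Hess .
\]
In step~3, we get $\|d\|_\Hess^2\le\frac76\mu E_\mu(x)$ and $\|d^+\|\le r$, so the segment $[x_\mu^\star,x^+]$ lies within $2r$ of $x$. Hence $E_\mu(x^+)\le\frac43\cdot\frac1{16}\cdot\frac76\,E_\mu(x)=\frac7{72}E_\mu(x)\le\frac19E_\mu(x)$. \qed

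\end{document}
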